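# Optimal Regret Bounds from Shampoo's Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix preconditioning methods such as Shampoo summarize past gradients by two matrices $L$ and $R$. Their regret bounds multiply traces of powers of these matrices by a diameter, and so ignore how the comparator $W$ is positioned relative to the gradients. We determine, up to a square-root logarithmic factor and a lower-order term, the best orthogonally invariant regret bound that can be written in terms of $(W,L,R)$. It is an explicit seminorm $\mathcal N_{L,R}(W)$, and it is at most $\|L^{1/2}W\|_*+\|WR^{1/2}\|_*$. One algorithm, with Shampoo's order of memory and no step size or exponents to tune, attains it for all comparators at once. Conversely, every invariant bound of every algorithm is at least $\mathcal N_{L,R}(W)/88$ at every triple $(W,L,R)$. For $n\times n$ matrices, and ignoring logarithms, the new bound can be smaller than that of Anil et al. (2020) by a factor $n^2$, and smaller than that of one-sided Shampoo by a factor $n$.

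## 1 Introduction

Adaptive methods use past gradients to learn the geometry of an optimization problem. For an $m\times n$ parameter matrix, the full second-moment matrix of the gradients is too large to store. Shampoo (Gupta et al., 2018) keeps only its two partial traces, an $m\times m$ matrix $L$ and an $n\times n$ matrix $R$.

Anil et al. (2020) showed that the preconditioning exponent can be divided arbitrarily between $L$ and $R$, and proved a regret bound for each division. Later work removed rank and dimension factors from these bounds. The resulting guarantees still charge for every direction in which gradients have appeared, including directions that the comparator never uses.

In this paper we ask how small a regret bound based on these two statistics can be. We answer the question for each comparator and each value of the statistics separately.

### 1.1 Contributions

Our starting point is Theorem 3 of Anil et al. (2020), restated as (1) below.

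- We give an algorithm whose regret against every $W$ is $O(\sqrt{\Lambda}\,\mathcal N_{L_T,R_T}(W))$ plus a lower-order term, where $\Lambda$ is logarithmic (Theorem 3). The quantity $\mathcal N$ never exceeds the right side of (1), for any exponents, or the later one-sided bounds.
- We prove that no orthogonally invariant bound in $(W,L,R)$ improves on $\mathcal N$ by more than a universal constant, even at a single triple (Theorem 4).
- We show that the gain is polynomial in the dimension, and that no tuning of the Shampoo update achieves it (Section 5).
- On bounded domains we remove the need to know the horizon or a gradient bound (Corollary 5).

The factor $\sqrt\Lambda$ is a real cost. When $\mathcal N$ is as large as the one-sided bound, our guarantee is weaker by this factor than that of tuned one-sided Shampoo. Such a factor is unavoidable when adapting to all comparators (Proposition 10). The algorithm can also be added to any existing method, whose guarantee then increases by only an arbitrarily small constant (Section 3.2).

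### 1.2 Related work

The strongest bound we know of for Shampoo-type methods on a spectral-norm ball of radius $D$ is $O(D\operatorname{Tr}L_T^{1/2})$, or its transpose. It is due to Xie et al. (2025) and An et al. (2025). Jiang et al. (2026) and Kovalev (2026) attain it without projections, and Jiang et al. also sharpen the analysis of two-sided Shampoo. These results see the comparator only through $D$.

Comparator-dependent full-matrix bounds for vectors were obtained by Cutkosky and Orabona (2018), Mhammedi and Koolen (2020), and Cutkosky (2020). Applied to matrices, they need $mn\times mn$ statistics. Our one-sided potentials follow their betting approach. Lemma 6 is what allows them to use $L$ alone, with no rank factor.

Our two-sided potential is the matrix exponential with a second-order correction. Steinhardt and Liang (2014) used it to obtain a bound in terms of the comparator's average variance. Foster et al. (2018) used it for nuclear-norm balls, and developed the view of online algorithms as potentials of sufficient statistics. Gong et al. (2025) adapt matrix multiplicative weights to the comparator's relative entropy. To our knowledge, the nuclear-norm bound (5), the seminorm $\mathcal N$, and the pointwise lower bound are new.

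**Paper organization.** Section 2 gives background. Section 3 states the bounds and Section 4 describes the algorithm. Section 5 compares the result with earlier guarantees. All proofs are in Appendix A.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. For $A\succeq0$, let $\|X\|_A=\|A^{1/2}X\|_F$. We abbreviate $L+\lambda I$ to $L+\lambda$. The effective dimension of an $m\times m$ matrix $L\succeq0$ at damping $\lambda>0$ is
$$d_L(\lambda)=\operatorname{Tr}\big(L(L+\lambda)^{-1}\big)\le\min\{m,\operatorname{Tr}(L)/\lambda\}.$$
It is nondecreasing in $L$ and nonincreasing in $\lambda$, while $\lambda d_L(\lambda)$ is nondecreasing in $\lambda$.

We use two classical inequalities.

- *Golden–Thompson* (see Bhatia, 1997): $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$ for symmetric $X,Y$.
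- *Khintchine* (Szarek, 1976): $\mathbb E|\sum_i\varepsilon_ic_i|\ge(\frac12\sum_ic_i^2)^{1/2}$ for independent fair signs $\varepsilon_i$.

**Online convex optimization.** Let $\mathcal W\subseteq\mathbb R^{m\times n}$ be closed and convex with $0\in\mathcal W$. It may be the whole space. In round $t$ the learner plays $W_t\in\mathcal W$ and receives a subgradient $G_t$ of a convex loss $f_t$ at $W_t$. We bound
$$\operatorname{Reg}_T(W)=\sum_{t=1}^T\langle G_t,W_t-W\rangle .$$
This is at least $\sum_t(f_t(W_t)-f_t(W))$, with equality for the linear losses used in our lower bounds. Define
$$S_t=-\sum_{s\le t}G_s,\qquad L_t=\sum_{s\le t}G_sG_s^\top,\qquad R_t=\sum_{s\le t}G_s^\top G_s .$$

**The Shampoo algorithm.** Fix $\epsilon>0$ and $p,q\in[1,\infty]$ with $1/p+1/q=1$. Shampoo starts at $W_1=0$ and sets
$$W_{t+1}=W_t-\eta(L_t+\epsilon)^{-1/2p}G_t(R_t+\epsilon)^{-1/2q}.$$
For gradients of rank at most $r$, $D=\max_t\|W_t-W\|_2$ and $\eta=D/\sqrt{2r}$, Anil et al. (2020) prove
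$$\operatorname{Reg}_T(W)\le\sqrt{2r}\,D\,\operatorname{Tr}\big((L_T+\epsilon)^{1/2p}\big)\operatorname{Tr}\big((R_T+\epsilon)^{1/2q}\big).\tag{1}$$
Note that $D\ge\|W\|_{\rm op}$.

## 3 Sharpening the Regret Bound

### 3.1 A seminorm built from the statistics

For $L,R\succeq0$, let $\mathcal K(L,R)$ be the set of $S\in\mathbb R^{m\times n}$ such that
$$
\begin{aligned}
&\text{(K1)}\quad \|S\|^2_{(L+\lambda)^{-1}}\le d_L(\lambda)&&\text{for all }\lambda>0,\\
&\text{(K2)}\quad \|S^\top\|^2_{(R+\lambda)^{-1}}\le d_R(\lambda)&&\text{for all }\lambda>0,\\
&\text{(K3)}\quad u^\top Sv\le\|u\|_L\|v\|+\|u\|\|v\|_R&&\text{for all vectors }u,v.
\end{aligned}
$$
This set is compact, convex and symmetric. Define
$$\mathcal N_{L,R}(W)=\max_{S\in\mathcal K(L,R)}\langle S,W\rangle .$$
Each condition weakens as $L$ and $R$ grow, so $\mathcal N$ is monotone in $(L,R)$. It is also homogeneous: $\mathcal N_{c^2L,c^2R}=c\,\mathcal N_{L,R}$ for $c>0$.

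The next two lemmas give closed-form upper bounds. The first is a finite-dimensional form of a splitting used for the operator-space Grothendieck inequality (Pisier and Shlyakhtenko, 2002; Xu, 2006). We include a proof.

**Lemma 1.** If $S$ satisfies (K3), then for all $W$,
$$\langle S,W\rangle\le\|L^{1/2}W\|_*+\|WR^{1/2}\|_* .$$
Moreover, $S=S'+S''$ with $S'^\top S'\preceq R$ and $S''S''^\top\preceq L$.

**Lemma 2.** For $L,R\succ0$, $\alpha\in[0,1]$ and $p,q\in[1,\infty]$ with $1/p+1/q=1$,
$$\mathcal N_{L,R}(W)\le\|L^{\alpha/2p}WR^{\alpha/2q}\|_F\,(\operatorname{Tr}L^{1-\alpha})^{1/2p}(\operatorname{Tr}R^{1-\alpha})^{1/2q}.\tag{2}$$

For singular statistics, apply (2) to $(L+\epsilon,R+\epsilon)$ and use monotonicity. Taking $\alpha=1/2$ and $p\in\{1,\infty\}$ gives the first inequality below. Subadditivity of $x^{1/p}$ and $x^{1/q}$ gives the second, for every $p,q$:
$$
\begin{aligned}
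\mathcal N_{L,R}(W)&\le\|W\|_{\rm op}\min\{\operatorname{Tr}L^{1/2},\operatorname{Tr}R^{1/2}\}\\
&\le\|W\|_{\rm op}\operatorname{Tr}\big((L+\epsilon)^{1/2p}\big)\operatorname{Tr}\big((R+\epsilon)^{1/2q}\big).
\end{aligned}\tag{3}
$$
Taking $\alpha=0$ and $p=1$ gives $\mathcal N_{L,R}(W)\le\|W\|_F\sqrt{\operatorname{Tr}L}$.

### 3.2 Upper and lower bounds

**Theorem 3.** Fix $\delta>0$ and a horizon $T$, and assume $\|G_t\|_F\le1$ for all $t$. The algorithm of Section 4 plays in $\mathcal W$, and for every $W\in\mathcal W$ it satisfies both
$$\operatorname{Reg}_T(W)\le\delta+20\sqrt\Lambda\;\mathcal N_{L_T,R_T}(W)+14\Lambda\sqrt{m+n}\,\|W\|_F\tag{4}$$
and
$$\operatorname{Reg}_T(W)\le\delta+2\sqrt\Lambda\,\big(\|L_T^{1/2}W\|_*+\|WR_T^{1/2}\|_*\big)+4\Lambda\|W\|_* ,\tag{5}$$
where $\Lambda=4\log(3(m+n)T)+\log(1+\|W\|_F/\delta)$.

Call a function $B(W,L,R)$ *invariant* if
$$B(OWO'^\top,OLO^\top,O'RO'^\top)=B(W,L,R)$$
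for all orthogonal $O,O'$. It may also depend on $m,n,T$.

**Theorem 4.** Let $W$ be arbitrary, and let $L,R\succeq0$ satisfy $\operatorname{Tr}L=\operatorname{Tr}R\le T-2(m+n)$. There are random gradients of rank at most one with $\|G_t\|_F\le1$, and random orthogonal matrices $O,O'$, with the following properties. Always $L_T=OLO^\top$ and $R_T=O'RO'^\top$, and every learner with integrable iterates has
$$\mathbb E\operatorname{Reg}_T(OWO'^\top)\ge\tfrac1{88}\,\mathcal N_{L,R}(W).$$
In particular, suppose $B$ is invariant and some learner guarantees $\operatorname{Reg}_T(\cdot)\le B(\cdot,L_T,R_T)$ for all such gradients. Then $B(W,L,R)\ge\mathcal N_{L,R}(W)/88$.

Every gradient sequence has $\operatorname{Tr}L_T=\operatorname{Tr}R_T$, so equality of traces is no restriction. It follows that the leading term of (4) is within $O(\sqrt\Lambda)$ of every invariant bound attainable at horizon $T+2(m+n)$. This includes the bounds of algorithms tuned for one particular triple.

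**Unknown horizon and gradient scale.** The bound (1) is tuned with a diameter and needs no gradient bound. The same is possible here.

**Corollary 5.** Suppose $\|W\|_F\le D$ on $\mathcal W$. There is an algorithm that knows neither $T$ nor $\gamma=\max_{t\le T}\|G_t\|_F$ and satisfies, for all $T$ and all $W\in\mathcal W$,
$$\operatorname{Reg}_T(W)\le C\sqrt{\log((m+n)T)}\;\mathcal N_{L_T,R_T}(W)+C\gamma D\sqrt{m+n}\,\log((m+n)T),$$
where $C$ is a universal constant.

**Keeping an existing guarantee.** Let $\mathcal W=\mathbb R^{m\times n}$ and let $\mathcal A$ be any online algorithm, such as Shampoo. Following Cutkosky (2019), play the sum of its iterate and ours, and give both algorithms the gradient at the sum. For every $U$, the regret is $\operatorname{Reg}^{\mathcal A}_T(U)$ plus our regret against $W-U$. The choice $U=W$ recovers the bound of $\mathcal A$ plus $\delta$, with no logarithmic factor. Theorem 3 covers all other choices of $U$ at the same time.

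## 4 Algorithm Design

The proof of (1) dominates the full second-moment matrix by $r$ times a Kronecker product. We replace the rank by the effective dimension, and we need the domination to hold for each increment.

**Lemma 6.** Let $L\succeq0$, $L'=L+GG^\top$ and $\lambda>0$. Put $\Delta=d_{L'}(\lambda)(L'+\lambda)-d_L(\lambda)(L+\lambda)$. Then $\Delta\succeq0$, and $\langle G,V\rangle^2\le8\|V\|_\Delta^2$ for all $V$.

**The potential.** Let $\Gamma=\{2^j:0\le j\le\lceil\log_2T\rceil\}$, so that $|\Gamma|\le T$. For $\lambda,k\in\Gamma$, set $H=16(k+d_L(\lambda))(L+\lambda)$ and
$$\psi_{\lambda,k}(S,L)=\max_{\|V\|_F\le1/2}\Big\{\langle S,V\rangle-\tfrac12\|V\|_H^2\Big\}-\frac1{4k}\log\det(I+L/\lambda).$$
For $k\in\Gamma$, set $\eta=1/(2k)$ and
$$\chi_k(S,L,R)=\frac1{m+n}\operatorname{Tr}\exp\begin{pmatrix}-\eta^2L&\eta S\\ \eta S^\top&-\eta^2R\end{pmatrix}.$$
Let $\Phi(S,L,R)$ be the average of all the functions $e^{\psi_{\lambda,k}(S,L)}$, $e^{\psi_{\lambda,k}(S^\top,R)}$ and $\chi_k(S,L,R)$. There are at most $3T^2$ of them. As a function of $S$, $\Phi$ is convex, differentiable and coercive. Also $\Phi(0,0,0)=1$.

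**The update.** Write $\Phi_t=\delta\,\Phi(\cdot,L_t,R_t)$. Without constraints, the algorithm plays
$$W_{t+1}=\nabla\Phi_t(S_t),\qquad t\ge0 .$$
In general, let $h(X)=\sup_{W\in\mathcal W}\langle X,W\rangle$ and play
$$W_{t+1}=\nabla\Phi_t(Z_t),\qquad Z_t\in\arg\min_Z\{\Phi_t(Z)+h(S_t-Z)\}.\tag{6}$$
A minimizer exists because $\Phi_t$ is coercive and $h$ is nonnegative and lower semicontinuous, with $h(0)=0$. Optimality gives $W_{t+1}\in\partial h(S_t-Z_t)\subseteq\mathcal W$.

**Computation cost.** The algorithm stores $S_t,L_t,R_t$, which takes $O(m^2+n^2)$ memory. The maximizer in $\psi_{\lambda,k}$ is $(H+\mu)^{-1}S$ for a scalar $\mu\ge0$, so all one-sided terms share the eigenbases of $L_t$ and $R_t$. An unconstrained step needs $O(\log T)$ eigendecompositions of order at most $m+n$, and $O(\log^2T)$ scalar root computations. With constraints, (6) is a convex subproblem.

The analysis rests on two properties of $\Phi$.

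**Lemma 7.** For all $S$, all $L,R\succeq0$ and all $G$ with $\|G\|_F\le1$,
$$\Phi(S-G,L+GG^\top,R+G^\top G)\le\Phi(S,L,R)-\langle G,\nabla_S\Phi(S,L,R)\rangle .$$

**Lemma 8.** Let $\operatorname{Tr}L,\operatorname{Tr}R\le T$, $\theta\ge1$ and $c_0=9(m+n)T^3$. If $c_0\Phi(S,L,R)\le e^\theta$, then for all $W$,
$$\langle S,W\rangle\le20\sqrt\theta\,\mathcal N_{L,R}(W)+14\theta\sqrt{m+n}\,\|W\|_F,\tag{7}$$
$$\langle S,W\rangle\le2\sqrt\theta\big(\|L^{1/2}W\|_*+\|WR^{1/2}\|_*\big)+4\theta\|W\|_* .\tag{8}$$

## 5 Comparisons

### 5.1 Comparison with earlier bounds

Take $m=n\ge2$, $L=R=\operatorname{diag}(nK,K,\dots,K)$ with $K$ large, and $W=\operatorname{diag}(n^{-1/2},1,0,\dots,0)$. The leading terms are as follows, omitting constants and logarithms.

| Bound | Value |
|---|---|
| Equation (1), any $p,q$ | $\ge n^2\sqrt K$ |
| One-sided Shampoo: $\Vert W\Vert_{\rm op}\operatorname{Tr}L^{1/2}$ | $n\sqrt K$ |
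| Right side of (2), best $\alpha,p,q$ | $\sqrt{nK}$ |
| Foster et al. (2018): $\Vert W\Vert_*\Vert L\Vert_{\rm op}^{1/2}$ | $\sqrt{nK}$ |
| Steinhardt and Liang (2014), best step size, no hints: $(\Vert W\Vert_*\operatorname{Tr}(WL))^{1/2}$ | $n^{1/4}\sqrt K$ |
| Theorem 3 | $\sqrt K$ |

### 5.2 Comparison with Shampoo's actual regret

A sharper analysis of the Shampoo update cannot close this gap.

**Proposition 9.** Let $m=n$ and let $K\ge2n$ be even. For every choice of $p,q,\eta,\epsilon$, there is a sequence of at most $(n+1)K$ unit-norm gradients on which Shampoo has regret at least $\sqrt{nK/2}$ against $W=e_1e_1^\top$. On the same sequence, (5) with $\delta=1$ is $O(\sqrt{K\log K})$.

### 5.3 The overhead in Theorem 3

Neither the logarithmic factor nor the dimension-dependent additive term can be deleted from (4). Part (a) below is the known scalar lower bound (Streeter and McMahan, 2012; Orabona, 2013).

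**Proposition 10.** Consider deterministic learners and gradients with $\|G_t\|_F\le1$.

(a) Suppose $T$ is large and $\operatorname{Reg}_T(0)\le1$ on all sequences. Then on some sequence, $W=e_1e_1^\top$ has $\mathcal N_{L_T,R_T}(W)\le\sqrt T$ and $\operatorname{Reg}_T(W)\ge\frac14\sqrt{T\log T}$.

(b) Let $m\ge n$ and $T=mK$ for a positive integer $K$. For every learner, some sequence and some $W$ with $\|W\|_F\le1$ have $\mathcal N_{L_T,R_T}(W)\le\sqrt{m/K}$ and $\operatorname{Reg}_T(W)\ge\sqrt m/e$.

## 6 Concluding Remarks

We have identified the best invariant regret bound expressible through the comparator and Shampoo's two statistics, up to the overhead in Theorem 3. Several questions remain.

- Theorem 4 does not cover bounds that use a preferred basis or further information about the gradients.
- The logarithmic factor is needed in the worst case, but we have not determined its exact size at each triple.
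- Our proofs are for matrices. Lemma 1 and the matrix exponential have no evident analogue for higher-order tensors.
- We have not tested the algorithm empirically.

## A Deferred proofs

### A.1 Bounds on the seminorm

**Proof (of Lemma 1).** For the inequality we may assume $L,R\succ0$, by adding $\epsilon I$ and letting $\epsilon\to0$. Let $W$ have rank $k\ge1$. Thin singular value decompositions of $L^{1/2}W$ and $WR^{1/2}$ give factorizations $W=XY^\top=X'Y'^\top$, with $k$ columns in each factor, such that
$$\|X\|_L\|Y\|_F=\|L^{1/2}W\|_*,\qquad\|X'\|_F\|Y'\|_R=\|WR^{1/2}\|_* .$$
Both are rank factorizations, so $X'=XM$ and $Y'=YM^{-\top}$ for some invertible $M$.

Let $M=O_1CO_2^\top$ be a singular value decomposition. Multiply $X,Y$ on the right by $O_1$, and $X',Y'$ by $O_2$. This preserves the products and the norms, and now $X'=XC$ and $Y'=YC^{-1}$ with $C$ diagonal. The columns therefore satisfy $\|x_i\|\|y_i\|_R=\|x_i'\|\|y_i'\|_R$. By (K3) and Cauchy–Schwarz,
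$$
\begin{aligned}
\langle S,W\rangle=\sum_ix_i^\top Sy_i&\le\sum_i\|x_i\|_L\|y_i\|+\sum_i\|x'_i\|\|y'_i\|_R\\
&\le\|L^{1/2}W\|_*+\|WR^{1/2}\|_* .
\end{aligned}
$$
For any $L,R\succeq0$, the last expression is the support function of the compact convex set
$$\{AR^{1/2}+L^{1/2}A':\|A\|_{\rm op},\|A'\|_{\rm op}\le1\}.$$
So $S$ belongs to this set, which gives the splitting. $\square$

**Proof (of Lemma 2).** Let $S\in\mathcal K(L,R)$. For $0<\alpha<1$ we have $x^{-\alpha}=c_\alpha\int_0^\infty\lambda^{-\alpha}(x+\lambda)^{-1}d\lambda$ with $c_\alpha>0$. Integrating (K1) and (K2) gives
$$\|S\|^2_{L^{-\alpha}}\le\operatorname{Tr}L^{1-\alpha},\qquad\|S^\top\|^2_{R^{-\alpha}}\le\operatorname{Tr}R^{1-\alpha}.$$
The cases $\alpha\in\{0,1\}$ follow by continuity. In eigenbases of $L$ and $R$, with eigenvalues $\ell_i$ and $r_j$, Hölder's inequality yields
$$\sum_{i,j}S_{ij}^2\,\ell_i^{-\alpha/p}r_j^{-\alpha/q}\le(\operatorname{Tr}L^{1-\alpha})^{1/p}(\operatorname{Tr}R^{1-\alpha})^{1/q}.$$
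Now apply Cauchy–Schwarz to $\sum_{i,j}S_{ij}W_{ij}$ with these weights. $\square$

### A.2 The upper bound

**Proof (of Lemma 6).** Write $A=L+\lambda$, $A'=L'+\lambda$, $d=d_L(\lambda)$ and $d'=d_{L'}(\lambda)$. Convexity of $X\mapsto\operatorname{Tr}X^{-1}$ gives
$$d'-d=\lambda\operatorname{Tr}(A^{-1}-A'^{-1})\ge\lambda\|A'^{-1}G\|_F^2 .$$
We can write $\Delta=d'GG^\top+(d'-d)A=(d'-d)A'+dGG^\top$. Hence $\Delta\succeq d'GG^\top$ and $\Delta\succeq(d'-d)A'$.

Let $P$ be the spectral projection of $L'$ onto its eigenvalues that are at least $\lambda$. Its rank is at most $2d'$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the row space of $PG$. Then
$$|\langle G\Pi,V\rangle|\le\|\Pi\|_F\|G^\top V\|_F\le\sqrt{2d'}\,\|G^\top V\|_F\le\sqrt2\,\|V\|_\Delta .$$
Next, $G(I-\Pi)=(I-P)G(I-\Pi)$, and $A'\preceq2\lambda I$ on the range of $I-P$. Therefore
$$\|G(I-\Pi)\|^2_{A'^{-1}}\le\|(I-P)G\|^2_{A'^{-1}}\le2\lambda\|A'^{-1}G\|_F^2\le2(d'-d).$$
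It follows that
$$|\langle G(I-\Pi),V\rangle|\le\sqrt{2(d'-d)}\,\|V\|_{A'}\le\sqrt2\,\|V\|_\Delta .$$
Add the two estimates and square. $\square$

**Proof (of Lemma 7).** We check each term of $\Phi$, using $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Primes denote values after the update.

Consider $\psi=\psi_{\lambda,k}(S,L)$. Let $F(V)=\langle S,V\rangle-\frac12\|V\|_H^2$, and let $V_0=\nabla_S\psi$ be its maximizer over $\|V\|_F\le1/2$. For a feasible $V$, put $x=-\langle G,V_0\rangle$ and $y=-\langle G,V\rangle$. Three facts apply:

- By Lemma 6, $\frac12\|V\|^2_{H'-H}\ge y^2$.
- By optimality of $V_0$, $F(V)\le F(V_0)-\frac12\|V-V_0\|_H^2$.
- By concavity and $|x|\le1/2$, $y-y^2\le x-x^2+2|y-x|$.

Combining them,
$$
\begin{aligned}
F'(V)&\le F(V)+y-y^2\\
&\le F(V_0)+x-x^2+2\|G\|_{H^{-1}}\|V-V_0\|_H-\tfrac12\|V-V_0\|_H^2\\
&\le F(V_0)+x-x^2+2\|G\|^2_{H^{-1}}.
\end{aligned}
$$
Since $GG^\top\preceq I$ and $\lambda\ge1$, we have $H\succeq8k(L'+\lambda)$. Concavity of $\log\det$ then gives
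$$2\|G\|^2_{H^{-1}}\le\frac1{4k}\operatorname{Tr}\big((L'+\lambda)^{-1}GG^\top\big)\le\frac1{4k}\log\frac{\det(L'+\lambda)}{\det(L+\lambda)}.$$
Thus $\psi'\le\psi+x-x^2$, and so $e^{\psi'}\le e^\psi(1+x)=e^\psi-\langle G,\nabla_Se^\psi\rangle$. The terms involving $(S^\top,R)$ are symmetric.

For $\chi_k$, let $X$ be the matrix in the exponent, and let $Y=-\eta\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. Then $X'=X+Y-Y^2$ and $\|Y\|_{\rm op}\le1/2$. By Golden–Thompson,
$$\operatorname{Tr}e^{X'}\le\operatorname{Tr}(e^Xe^{Y-Y^2})\le\operatorname{Tr}e^X+\operatorname{Tr}(e^XY).$$
The last term equals $-\langle G,\nabla_S\operatorname{Tr}e^X\rangle$. $\square$

**Proof (of Lemma 8).** Each function averaged in $\Phi$ is at most $e^\theta/(3(m+n)T)$.

*Step 1: the two-sided terms.* The matrix in the exponent of each $\chi_k$ has largest eigenvalue at most $\theta$. Take unit vectors $u,v$ and put $a=\|u\|_L^2+\|v\|_R^2\le2T$. Testing the matrix on $(u,v)$ gives
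$$u^\top Sv\le\frac a{4k}+2k\theta .$$
Choose the smallest $k\in\Gamma$ with $k\ge\frac14\sqrt{a/\theta}$. Then
$$u^\top Sv\le\sqrt{a\theta}+\max\{2\theta,\sqrt{a\theta}\}\le2\sqrt\theta\,\big(\|u\|_{L+\theta}+\|v\|_{R+\theta}\big).\tag{9}$$
So $S/(2\sqrt\theta)$ satisfies (K3) for $(L+\theta,R+\theta)$. We have $\|(L+\theta)^{1/2}-L^{1/2}\|_{\rm op}\le\sqrt\theta$, and likewise for $R$. Lemma 1 now gives (8).

If $\theta>T$, then (9) gives $\|S\|_{\rm op}\le4\sqrt2\,\theta$, which implies (7). From now on assume $\theta\le T$.

*Step 2: the one-sided terms.* Fix $\lambda\in[\theta,T]$ and choose $\lambda'\in\Gamma\cap(\lambda/2,\lambda]$. Put $d=d_L(\lambda')$, so that $d\le\min\{m,T,2d_L(\lambda)\}$. Choose the smallest $k\in\Gamma$ with $k\ge d$. Then $\kappa=k+d$ satisfies $1\le\kappa\le3\max\{d,1/2\}$.

The inequality $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ gives
$$\frac1{4k}\log\det(I+L/\lambda')\le\frac{1+\log(1+T)}4\le\log(3(m+n)T).$$
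The bound on $e^{\psi_{\lambda',k}}$ therefore implies
$$\langle S,V\rangle\le\theta+8\kappa\|V\|^2_{L+\lambda'}\qquad\text{whenever }\|V\|_F\le\tfrac12 .$$
Every $V$ with $\|V\|^2_{L+\lambda'}=\theta/(8\kappa)$ has $\|V\|_F\le1/2$, because $\lambda'\ge\theta/2$. Maximizing over these $V$ gives $\|S\|^2_{(L+\lambda')^{-1}}\le32\kappa\theta$. Hence
$$\|S\|^2_{(L+\lambda)^{-1}}\le96\,\theta\min\big\{m,\max\{2d_L(\lambda),\tfrac12\}\big\}\qquad(\theta\le\lambda\le T).\tag{10}$$
The transposed statement holds for $R$.

*Step 3: removing small eigenvalues.* Let $P$ and $Q$ be the spectral projections of $L$ and $R$ onto their eigenvalues that are at least $\theta$. We claim that
$$\|PSQ\|^2_{(L+\lambda)^{-1}}\le384\,\theta\,d_L(\lambda)\qquad\text{for all }\lambda>0 .$$
This is trivial if $P=0$. Otherwise $\ell=\|L\|_{\rm op}$ lies in $[\theta,T]$, and there are three cases.

- If $\theta\le\lambda\le\ell$, then $d_L(\lambda)\ge1/2$, and (10) gives the claim with constant $192$.
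- If $\lambda<\theta$, use the first case at $\theta$. Here $(L+\lambda)^{-1}\preceq2(L+\theta)^{-1}$ on the range of $P$, and $d_L(\theta)\le d_L(\lambda)$.
- If $\lambda>\ell$, use the first case at $\ell$. Here $(L+\lambda)^{-1}\preceq\frac{2\ell}\lambda(L+\ell)^{-1}$, and $\ell d_L(\ell)\le\lambda d_L(\lambda)$.

The same argument applies on the right. Moreover, $\|Pu\|_{L+\theta}\le\sqrt2\|u\|_L$ and $\|Qv\|_{R+\theta}\le\sqrt2\|v\|_R$. So by (9), $PSQ/(2\sqrt{2\theta})$ satisfies (K3) for $(L,R)$. Altogether, $PSQ\in20\sqrt\theta\,\mathcal K(L,R)$.

Finally, (10) gives $\|(I-P)S\|_F^2\le2\theta\|S\|^2_{(L+\theta)^{-1}}\le192\,\theta^2m$. Likewise $\|S(I-Q)\|_F^2\le192\,\theta^2n$. The matrix $S-PSQ$ is the orthogonal sum of $(I-P)S$ and $PS(I-Q)$, so $\|S-PSQ\|_F\le14\theta\sqrt{m+n}$. This proves (7). $\square$

**Proof (of Theorem 3).** Let $M_t$ be the minimum value in (6), so that $M_0\le\delta$. Substituting $Z=Z_{t-1}-G_t$ and applying Lemma 7 gives
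$$M_t\le M_{t-1}-\langle G_t,W_t\rangle .$$
For $W\in\mathcal W$ we also have $M_T\ge\Phi_T(Z_T)+\langle S_T-Z_T,W\rangle$. Therefore
$$\operatorname{Reg}_T(W)\le\delta+\langle Z_T,W\rangle-\Phi_T(Z_T).\tag{11}$$

Apply Lemma 8 to $Z_T$ with $\theta=\max\{\Lambda,\log(c_0\Phi_T(Z_T)/\delta)\}$. Each of (7) and (8) has the form $\langle Z_T,W\rangle\le a\sqrt\theta+b\theta$. Since $\mathcal N_{L_T,R_T}(W)\le\sqrt T\|W\|_F$ and $\|W\|_*\le\sqrt m\|W\|_F$, in both cases
$$a+b\le34\sqrt{(m+n)T}\,\|W\|_F\le\delta e^\Lambda/c_0 .$$
If $\theta=\Lambda$, the right side of (11) is at most $\delta+a\sqrt\Lambda+b\Lambda$. If $\theta>\Lambda$, then
$$\Phi_T(Z_T)=\delta e^\theta/c_0\ge(a+b)(\theta-\Lambda)\ge(a\sqrt\theta+b\theta)-(a\sqrt\Lambda+b\Lambda),$$
and the same bound follows. $\square$

**Proof (of Corollary 5).** We use a restart scheme in the style of Mhammedi et al. (2019). First suppose that an upper bound $T$ on the number of rounds is known. For $\sigma>0$, the potential $\Phi^\sigma(S,L,R)=\Phi(S/\sigma,L/\sigma^2,R/\sigma^2)$ satisfies Lemma 7 whenever $\|G\|_F\le\sigma$.

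*The algorithm.* Play $0$ until a nonzero gradient arrives. Its norm is the *base* of the first epoch. An epoch with base $\sigma_0$ starts with zero statistics and with the scales in $\sigma_0\Gamma$ active. It runs (6) with the potential $D\sigma_0\sum_{\sigma\text{ active}}\Phi^\sigma$.

If $\|G_t\|_F$ exceeds an active scale, the round is *skipped*: the statistics stay unchanged, and all scales below $\|G_t\|_F$ are deleted. This can only decrease the minimum value in (6). If no scale remains, a new epoch begins with base $\|G_t\|_F$.

*Early and skipped rounds.* A round contributes at most $2D\|G_t\|_F$ to the regret. Each base is the largest gradient norm seen so far, and it exceeds $T$ times the previous base. So the rounds before the last two epochs contribute at most $2D\gamma$ in total. The same holds for the rounds before the first epoch if there is only one. Each epoch has at most $|\Gamma|$ skipped rounds.

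*The remaining rounds.* Fix one of the last two epochs, and let $\sigma$ be the smallest active scale at its last unskipped round. Then $\sigma\le\min\{2\gamma,2T\sigma_0\}$, and all unskipped gradients of the epoch have norm at most $\sigma$. As in (11), the regret on these rounds is at most
$$|\Gamma|D\sigma_0+\langle Z,W\rangle-D\sigma_0\Phi^\sigma(Z,L,R)$$
for some $Z$ and some $L\preceq L_T$, $R\preceq R_T$. Rescale by $\sigma$ and apply the argument following (11) with $\delta=D\sigma_0/\sigma\ge D/(2T)$. Then $\Lambda=O(\log((m+n)T))$. Homogeneity and monotonicity of $\mathcal N$ give the claimed bound.

*Unknown horizon.* Restart the whole procedure with horizons $T_j=(m+n)^{2^j}$ for $j\ge0$. The last horizon used is at most $\max\{m+n,T^2\}$. The numbers $\log((m+n)T_j)$ grow geometrically, so summing the bounds changes only the constant. $\square$

### A.3 The lower bound

We need an allocation lemma. It combines the greedy rule for budgeted allocation (Lehmann et al., 2006) with the concave-majorant argument of interpolation theory (Bergh and Löfström, 1976).

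**Lemma 11.** Let finitely many numbers $\ell_i>0$ and $\mu_i,w_i\ge0$ satisfy
$$\sum_i\frac{\mu_i}{\ell_i+\lambda}\le\sum_i\frac{\ell_i}{\ell_i+\lambda}\qquad\text{for all }\lambda>0.\tag{12}$$
Call $i$ *heavy* if $\mu_i>2\ell_i$, and *light* otherwise. There are disjoint sets $J_i$ of light indices, one for each heavy $i$, such that the sums $z_i=\sum_{j\in J_i}\min\{\ell_i,\ell_j\}$ satisfy $z_i\le\mu_i$ and
$$\sum_{i\text{ heavy}}w_i\sqrt{z_i}\ge\frac1{10}\sum_{i\text{ heavy}}w_i\sqrt{\mu_i}.$$

**Proof.** Assume that some index is heavy. The heavy terms on the right of (12) are at most half of the corresponding terms on the left. Move them to the left, multiply by $\lambda$, and use $\frac{x\lambda}{x+\lambda}\le\min\{x,\lambda\}\le\frac{2x\lambda}{x+\lambda}$. This gives
$$\sum_{i\text{ heavy}}\frac{\mu_i}{\ell_i}\,g(\ell_i)\le4\sum_{j\text{ light}}g(\ell_j)\tag{13}$$
for $g(x)=\min\{x,\lambda\}$. In particular, light indices exist.

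Inequality (13) extends to every nonnegative, nondecreasing, concave $g$ on $[0,\infty)$. To see this, interpolate linearly through the origin and the points $(\ell_i,g(\ell_i))$, and continue by a constant. The result is a nonnegative combination of functions $\min\{x,\lambda\}$.

Put $\pi_i=w_i/\sqrt{\mu_i}$ for heavy $i$, and start with all $J_i$ empty. Call $i$ *open* while $z_i<\mu_i/2$. Assign each light $j$ in turn to an open $i$ maximizing $\pi_i\min\{\ell_i,\ell_j\}$, if there is one. At the end, $z_i\le\mu_i/2+\ell_i\le\mu_i$. Hence
$$\nu:=\sum_{i\text{ heavy}}\pi_iz_i\le\sum_{i\text{ heavy}}w_i\sqrt{z_i}.$$
The indices that are no longer open contribute at most $2\nu$ to $\sum_{i\text{ heavy}}\pi_i\mu_i$.

Let $\mathcal U$ be the set of indices still open, and suppose it is nonempty. Define $\phi(x)=\max_{i\in\mathcal U}\pi_i\min\{\ell_i,x\}$. The greedy rule gives $\nu\ge\sum_{j\text{ light}}\phi(\ell_j)$. Let
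$$g(x)=\min_{j\text{ light}}\phi(\ell_j)(1+x/\ell_j).$$
This function is nonnegative, nondecreasing and concave, and $g(\ell_j)\le2\phi(\ell_j)$ for light $j$. Also $g\ge\phi$, because $\phi$ is nondecreasing and $\phi(x)/x$ is nonincreasing. By (13),
$$\sum_{i\in\mathcal U}\pi_i\mu_i\le\sum_{i\in\mathcal U}\frac{\mu_i}{\ell_i}g(\ell_i)\le8\nu .$$
Thus $\sum_{i\text{ heavy}}w_i\sqrt{\mu_i}=\sum_{i\text{ heavy}}\pi_i\mu_i\le10\nu$. $\square$

**Proof (of Theorem 4).** Write $\mathcal N=\mathcal N_{L,R}(W)$.

*Step 1: reduction to one side.* Choose $S\in\mathcal K(L,R)$ with $\langle S,W\rangle=\mathcal N$, and split $S=S'+S''$ by Lemma 1. After transposing the problem if necessary, $\langle S',W\rangle\ge\mathcal N/2$. Since $S''S''^\top\preceq L$, the matrix $S''$ satisfies (K1). So $X=(S-S'')/2$ satisfies (K1), $X^\top X\preceq R$, and $\langle X,W\rangle\ge\mathcal N/4$.

Work in a basis where $L=\operatorname{diag}(\ell_i)$. Write row $i$ of $X$ as $\pm\sqrt{\mu_i}\,y_i^\top$, where $y_i$ is a unit vector whose sign is chosen so that $w_i=e_i^\top Wy_i\ge0$. Then (K1) is exactly (12), and
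$$\sum_i\mu_iy_iy_i^\top\preceq R,\qquad\sum_iw_i\sqrt{\mu_i}\ge\mathcal N/4 .$$
If $\ell_i=0$, letting $\lambda\to0$ shows that $\mu_i=0$. Apply Lemma 11 to the remaining indices. We will take $O'=I$.

*Step 2: walks.* For unit vectors $u,v$, a *walk of size $a$ along $uv^\top$* consists of $\lceil a\rceil$ gradients $\pm\sqrt{a/\lceil a\rceil}\,uv^\top$ with independent fair signs. It is empty if $a=0$. A walk adds $a\,uu^\top$ to the left statistic and $a\,vv^\top$ to the right statistic. It adds $\xi\,uv^\top$ to $S_t$, where $\mathbb E|\xi|\ge\sqrt{a/2}$ by Khintchine's inequality.

We describe two options for a first phase of walks. Let $\hat S,\hat L,\hat R$ be the statistics at its end. Each option also determines an orthogonal $O$ such that $\hat L\preceq OLO^\top$ and $\hat R\preceq R$.

*Step 3: the light option.* For each light $i$, run a walk of size $\mu_i/2\le\ell_i$ along $e_iy_i^\top$, with outcome $\xi_i$. Let $O$ be a diagonal sign matrix with $O_{ii}\xi_i=|\xi_i|$ for these $i$. Both matrix inequalities hold, and
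$$\mathbb E\langle\hat S,OW\rangle=\sum_{i\text{ light}}w_i\,\mathbb E|\xi_i|\ge\frac12\sum_{i\text{ light}}w_i\sqrt{\mu_i}.$$

*Step 4: the heavy option.* For each heavy $i$ and each $j\in J_i$, run a walk of size $a_j=\frac12\min\{\ell_i,\ell_j\}$ along $e_jy_i^\top$, with outcome $\xi_j$. Then $\hat R=\sum_i\frac{z_i}2y_iy_i^\top\preceq R$. Also $\hat S=\sum_ix_iy_i^\top$, where $x_i=\sum_{j\in J_i}\xi_je_j$. By Jensen's inequality,
$$\mathbb E\|x_i\|\ge\Big(\sum_{j\in J_i}(\mathbb E|\xi_j|)^2\Big)^{1/2}\ge\frac{\sqrt{z_i}}2 .$$

We define $O$ separately on the mutually orthogonal spaces $E_i=\operatorname{span}(e_i,\ e_j:j\in J_i)$ with $J_i\ne\emptyset$, and as the identity elsewhere. On $E_i$, the matrix $\hat L$ equals $A=\sum_{j\in J_i}a_je_je_j^\top$. Choose a unit vector $b_i\in E_i$ with $x_i=\|x_i\|b_i$. Let $P=b_ib_i^\top$, and let $P^\perp$ be the complementary projection in $E_i$. Since $0\preceq A\preceq\frac{\ell_i}2I$,
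$$A\preceq2PAP+2P^\perp AP^\perp\preceq\ell_i\,b_ib_i^\top+2P^\perp AP^\perp .$$

The range of $P^\perp$ has dimension $|J_i|$. By Cauchy interlacing, the $k$-th largest eigenvalue of $2P^\perp AP^\perp$ on this range is at most the $k$-th largest of the numbers $2a_j$. That in turn is at most the $k$-th largest of the numbers $\ell_j$, $j\in J_i$. So the range has an orthonormal basis $(b_j)_{j\in J_i}$ with
$$2P^\perp AP^\perp\preceq\sum_{j\in J_i}\ell_jb_jb_j^\top .$$
Set $Oe_i=b_i$ and $Oe_j=b_j$. Then $\hat L\preceq OLO^\top$, and by Lemma 11,
$$\mathbb E\langle\hat S,OW\rangle=\sum_{i\text{ heavy}}w_i\,\mathbb E\|x_i\|\ge\frac1{20}\sum_{i\text{ heavy}}w_i\sqrt{\mu_i}.$$

Use the option with the larger expectation. That expectation is at least $\frac1{22}\sum_iw_i\sqrt{\mu_i}\ge\mathcal N/88$.

*Step 5: completing the statistics.* The residuals $OLO^\top-\hat L$ and $R-\hat R$ are positive semidefinite and have equal traces. While they are nonzero, pick unit eigenvectors $u$ and $v$ of the two residuals, with positive eigenvalues $a$ and $a'$. Run a walk of size $\min\{a,a'\}$ along $uv^\top$, and update the residuals. Each such walk lowers the rank of a residual, so at most $m+n$ are needed.

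The two phases together use at most $2(m+n)$ walks, of total size $\operatorname{Tr}L$. They therefore take at most $T$ rounds, and we pad with zero gradients. The final statistics are exactly $OLO^\top$ and $R$.

Every gradient has conditional mean zero given the past, so $\mathbb E\sum_t\langle G_t,W_t\rangle=0$. The matrix $O$ is fixed after the first phase. Hence
$$\mathbb E\operatorname{Reg}_T(OW)=\mathbb E\langle S_T,OW\rangle=\mathbb E\langle\hat S,OW\rangle\ge\mathcal N/88 .$$
For an invariant $B$ we have $B(OW,L_T,R_T)=B(W,L,R)$ on every outcome, which gives the last claim. $\square$

### A.4 The comparisons

**Proof (of Proposition 9).** Put $\beta=\eta/\sqrt{K+\epsilon}$. For each $i\le n$, present $K$ gradients alternating between $e_ie_i^\top$ and $-e_ie_i^\top$, starting with the former. Whatever $p$ and $q$ are, the $s$-th of these moves entry $(i,i)$ by $\eta/\sqrt{s+\epsilon}$ against the gradient. So each pair of rounds costs Shampoo at least $\beta$ and costs the comparator nothing. The entry ends nonpositive.

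Then present $-e_1e_1^\top$ for $M=\min\{K,\lceil1/(2\beta)\rceil\}$ rounds. In these rounds, entry $(1,1)$ is at most $(M-1)\beta\le1/2$. The regret is therefore at least
$$\frac{nK\beta}2+\frac M2\ge\min\Big\{\frac K2,\ \frac{nK\beta}2+\frac1{4\beta}\Big\}\ge\sqrt{nK/2}.$$
On this sequence $\|L_T^{1/2}W\|_*=\|WR_T^{1/2}\|_*\le\sqrt{2K}$ and $\Lambda=O(\log K)$. $\square$

**Proof (of Proposition 10).** (a) Let $G_t=\pm e_1e_1^\top$ with independent fair signs. Then $\mathcal N_{L_T,R_T}(W)\le\sqrt{\operatorname{Tr}L_T}=\sqrt T$. The variable $Y=1-\operatorname{Reg}_T(0)$ is nonnegative and has mean $1$. By the standard binomial tail estimate, the event $\langle S_T,W\rangle\ge\frac12\sqrt{T\log T}$ has probability $T^{-1/8+o(1)}$. For large $T$, some outcome in this event therefore has $Y\le\sqrt T$. On that outcome,
$$\operatorname{Reg}_T(W)=1-Y+\langle S_T,W\rangle\ge\tfrac14\sqrt{T\log T}.$$

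(b) Devote $K$ rounds to each row $i$. In each of them, present $-\frac1Ke_ie_1^\top$ with probability $\frac K{K+1}$. Otherwise present $e_ie_1^\top$, followed by zero gradients for the rest of that row's rounds. Every gradient has conditional mean zero.

Let $J$ be the set of rows in which the second alternative never occurs. Then $\mathbb E|J|=m(\frac K{K+1})^K\ge m/e$. Take $W=|J|^{-1/2}\sum_{i\in J}e_ie_1^\top$, or $W=0$ if $J$ is empty. We obtain
$$\mathbb E\operatorname{Reg}_T(W)=\mathbb E\sqrt{|J|}\ge\mathbb E|J|/\sqrt m\ge\sqrt m/e .$$
On every outcome $\|W\|^2_{L_T}\le1/K$. Lemma 2 with $\alpha=p=1$ then gives $\mathcal N_{L_T,R_T}(W)\le\sqrt{m/K}$. $\square$
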